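\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{property}{Property}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Dubins Paths to a Circle by Bending and Reflecting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a Dubins vehicle that must reach a circle tangentially, in either sense of rotation, from a configuration that does not already do so. Chen showed that, for any turning radius and any target radius, each shortest path has one of 12 types, that its switching points are aligned with the center of the target, and that each type can be computed analytically. The proof combines Dubins' theorem, Pontryagin's maximum principle, and an elimination that ends in a quartic equation. We give a short proof that needs none of the three. A bending argument aligns the switching points, and a reflection in a line through the center then limits the path to three pieces. The reflection also shows that, for a shortest path made of three arcs, the center lies on the chord of the middle arc. The quartic is replaced by explicit square roots.
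\end{abstract}

\section{Introduction}

A fixed-wing aircraft in level flight is often modeled as a point that moves forward at constant speed and cannot turn with a radius below some $\rho>0$. Dubins \cite{Dubins} proved that a shortest path of such a vehicle between two configurations (positions with headings) has at most three pieces, each a straight segment or an arc of radius $\rho$. Proofs based on Pontryagin's Maximum Principle (PMP) \cite{Pontryagin} appear in \cite{BCL,ST}, a discrete proof in \cite{EKP}, and a geometric proof in \cite{AKR}. Bounding the number of pieces takes real work. In \cite{AKR}, for instance, several patterns are excluded in turn, and four consecutive arcs require a second variation.

For loitering and patrolling, the natural target is a circle of radius $r$, to be met tangentially. Balluchi and Sou\`eres \cite{BS} treated $r=\rho$ and found the alignment of the switching points with the center. Manyam et al.\ \cite{Manyam} treated $r=\rho$ and a distant initial point by differentiating the path length. Chen \cite{Chen} solved the problem for all $r$ and $\rho$, obtaining a family of 12 types and an analytical solution for each. This is the only proof of the general result that we know. It takes the three-piece structure from Dubins' theorem and the alignment from the transversality conditions of the PMP, and it finds the paths with three arcs from a quartic equation for the final heading.

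In this paper Chen's result is proved directly and in the same generality (Theorems~\ref{TH:types} and~\ref{TH:formulas}): the radii are arbitrary, both senses of arrival are allowed, and only the trivial case of a start that already meets the target tangentially is left out. The simplification comes from the symmetry of the target. Whenever the tangent of a shortest path passes through the center, the rest of the path can be reflected in that tangent. The result is again a shortest path, so its switching points must be aligned too. This observation replaces Dubins' theorem. Beyond calculus, we use only the Arzel\`a--Ascoli theorem and Brouwer's fixed point theorem for a disc.

Two of the ideas have earlier sources. The proof of alignment (Lemma~\ref{LE:hinge}) is the variation and fixed point argument that underlies the PMP, which becomes very short here because the terminal condition is a single complex equation; the related picture of a path as a jointed arm is developed in \cite{BFW}. Refuting a path by means of an equally good one that violates a necessary condition is also a known device, applied to the Dubins vehicle in \cite{PPF}.

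\section{Problem formulation}

This section states the problem in complex notation and proves the one variational fact that is needed.

\subsection{Optimal control problem}

Identify the plane with $\mathbb{C}$, place the center $O$ of the target at $0$, and choose the unit of length so that $\rho=1$. The radius $r>0$ is arbitrary. The vehicle obeys $\dot z=e^{i\theta}$, $\dot\theta=u$, with $u$ measurable and $|u|\le 1$. A \emph{path} of length $T$ from $(z_0,\theta_0)$ is thus given by a $1$-Lipschitz function $\theta:[0,T]\to\mathbb{R}$ with $\theta(0)=\theta_0$, and its position is $z(t)=z_0+\int_0^t e^{i\theta}$.

The vehicle meets the target tangentially exactly when $O$ lies at distance $r$ directly to its left or to its right. Accordingly, a path is \emph{feasible} if
\begin{equation}\label{EQ:terminal}
z(T)+i s e^{i\theta(T)}=0\qquad\text{for } s=r \text{ or } s=-r .
\end{equation}

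\begin{problem}\label{PR}
Given $r>0$ and a configuration $(z_0,\theta_0)$ that does not itself satisfy \eqref{EQ:terminal}, find the feasible paths of least length.
\end{problem}

We call its solutions \emph{shortest paths}. An \emph{arc} always has radius $1$. Along an arc that turns left ($\sigma=1$) or right ($\sigma=-1$), the center
\begin{equation}\label{EQ:center}
c=z+i\sigma e^{i\theta}
\end{equation}
is constant. If a path ends with this arc, then \eqref{EQ:terminal} is equivalent to
\begin{equation}\label{EQ:last}
c=i(\sigma-s)e^{i\theta(T)} .
\end{equation}
Hence the vehicle can finish along a given turning circle if and only if $|c|=r+1$ (external tangency) or $|c|=|r-1|$ (internal tangency).

\begin{property}\label{PP:basic}
A shortest path exists. No shortest path contains a full turn on one circle, or an arc centered at $O$.
\end{property}

\begin{proof}
Go straight until the left turning center is farther than $r+1$ from $O$, and turn left until heading towards $O$. Going straight on to $O$ would bring that center continuously to distance $1$. Stop when the distance is $r+1$ and finish with a left turn. This path is feasible. The Arzel\`a--Ascoli theorem, applied to the headings of a minimizing sequence with a common $s$, now gives a shortest path. A full turn can be deleted. So can an arc centered at $O$, if the rest of the path is rotated about $O$ to close the gap.
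\end{proof}

\subsection{Necessary conditions}

Call $t\in(0,T)$ a \emph{hinge}, and $z(t)$ a \emph{hinge point}, if there is no neighborhood of $t$ on which the path is a single arc. Equivalently, $|\theta(b)-\theta(a)|<b-a$ whenever $a<t<b$. Near a hinge the path can be bent both ways. Bending it by a small angle $\kappa$ rotates the remainder about a point close to $z(t)$, and so moves the left side of \eqref{EQ:terminal} by about $-i\kappa z(t)$. Two independent motions of this kind can make up for stopping early.

\begin{lemma}\label{LE:hinge}
The hinge points of a shortest path lie on one line $\ell$ through $O$.
\end{lemma}

\begin{proof}
Otherwise two hinge points $z_1=z(t_1)$ and $z_2=z(t_2)$ are linearly independent over $\mathbb{R}$. Write each $\zeta\in\mathbb{C}$ as $\kappa_1z_1+\kappa_2z_2$ with $\kappa_j$ real, and fix $K$ such that always $|\kappa_1|+|\kappa_2|\le K|\zeta|$. Choose disjoint intervals $I_j\subset(0,T)$ around $t_j$ on which $|z-z_j|\le 1/(2K)$. Put
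\[
\theta_\zeta=\theta+\kappa_1h_1+\kappa_2h_2,\qquad
h_j(t)=\frac{\int_{I_j\cap[0,t]}(1\mp\dot\theta)}{\int_{I_j}(1\mp\dot\theta)},
\]
with the upper sign if $\kappa_j\ge0$ and the lower sign otherwise. The denominators are positive because $t_j$ is a hinge, and $h_j$ is nondecreasing from $0$ to $1$. The function $\theta_\zeta$ depends continuously on $\zeta$. For small $\zeta$ it is $1$-Lipschitz, since on $I_j$ its derivative is a convex combination of $\dot\theta$ and $\pm1$.

Let $E(\zeta,t)=z_0+\int_0^te^{i\theta_\zeta}+ise^{i\theta_\zeta(t)}$, with $s$ chosen so that $E(0,T)=0$. Expanding the exponentials, and then integrating by parts and using \eqref{EQ:terminal}, we get
\[
iE(\zeta,T)=-\sum_j\kappa_j\Big(\int_0^Th_j\dot z+ise^{i\theta(T)}\Big)+\eta
=\sum_j\kappa_j\int_{I_j}z\,\dot h_j+\eta ,
\]
where $|\eta|\le(T+r)K^2|\zeta|^2$. Each integral on the right is an average of $z$ over $I_j$, so the last sum is within $|\zeta|/2$ of $\zeta$. Also, $E$ is $(1+r)$-Lipschitz in $t$. For small $\varepsilon>0$ and all $|\zeta|\le\varepsilon$, therefore,
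\[
|\zeta-iE(\zeta,T-\varepsilon^2)|\le\varepsilon/2+\big((T+r)K^2+1+r\big)\varepsilon^2\le\varepsilon .
\]
By Brouwer's theorem, a continuous map of a closed disc into itself has a fixed point. Hence $E(\zeta,T-\varepsilon^2)=0$ for some $|\zeta|\le\varepsilon$. This gives a feasible path of length $T-\varepsilon^2$, a contradiction.
\end{proof}

\section{Characterization of the shortest path}

The rest of the argument is plane geometry.

\begin{lemma}\label{LE:reflect}
Suppose that the tangent line of a shortest path at a time $t\in(0,T)$ passes through $O$. Reflecting the part after $t$ in this line gives another shortest path. If $t$ is not a hinge, then $z(t)$ is collinear with $O$ and each earlier hinge point.
\end{lemma}

\begin{proof}
The reflection fixes the position and heading at $t$, preserves length and the curvature bound, and maps the target onto itself. If $t$ is not a hinge, the new path reverses its turning direction at $t$. It thus has a hinge at $t$ as well as all the earlier ones, and Lemma~\ref{LE:hinge} applies to it.
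\end{proof}

The hinges form a closed subset of $(0,T)$, and the components of its complement correspond to the maximal arcs of the path. Call a maximal arc \emph{inner} if both of its ends are hinges. On a shortest path, the endpoints $A$ and $B$ of an inner arc are distinct by Property~\ref{PP:basic}. So $\ell$ is the line $AB$, and the arc meets $\ell$ only at $A$ and $B$, transversally at both.

\begin{lemma}\label{LE:inner}
On a shortest path, the following hold.
\begin{enumerate}
\item[(1)] The closed chord $AB$ of every inner arc contains $O$.
\item[(2)] No two inner arcs are consecutive.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Suppose that $O$ lies on $\ell$ outside the chord. As $Q$ runs along the arc, the angle $AOQ$ is zero at both ends and lies in $(0,\pi)$ in between. Where it is largest, the tangent at $Q$ passes through $O$. Lemma~\ref{LE:reflect} then puts $Q$ on the line $OA=\ell$, which is false.

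(2) Consecutive maximal arcs turn in opposite directions, so their closed discs share only the junction point. If both arcs are inner, both discs contain $O$ by (1), and the junction is $O$. Reflect the rest of the path in the tangent there. In the new shortest path the two arcs have merged into one inner arc, with $O$ as an interior point. Such a point is not on the chord, contrary to (1).
\end{proof}

Write $L$ and $R$ for left and right arcs, $C$ for either, and $S$ for a straight segment, all of positive length.

\begin{theorem}\label{TH:types}
Every solution of Problem~\ref{PR} has one of the 12 types in
\[
\mathcal{F}=\{L,\ R,\ LR,\ RL,\ SL,\ SR,\ LSL,\ LSR,\ RSL,\ RSR,\ LRL,\ RLR\}.
\]
Its junction points, and its straight segment if it has one, lie on a line through $O$. For the types $CCC$, the point $O$ belongs to the closed segment joining the two junction points.
\end{theorem}

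\begin{proof}
Suppose that there is an inner arc. The path crosses $\ell$ transversally at its ends, so these are isolated hinges by Lemma~\ref{LE:hinge}. The arc is therefore preceded and followed by maximal arcs. By Lemma~\ref{LE:inner}(2) neither is inner, so they reach the two ends of the path. The type is $CCC$, and Lemma~\ref{LE:inner}(1) locates $O$.

If there is no inner arc, the set of hinges is empty, a point, or an interval. The first two cases give $C$ and $CC$. In the third, the path runs along $\ell$ during that interval, with at most one arc before it and one after. The last arc must be present, because a line through $O$ is not tangent to the target. The type is $SC$ or $CSC$.
\end{proof}

The same reflection determines the arc that follows a segment.

\begin{lemma}\label{LE:alpha}
In a shortest path of type $SC$ or $CSC$, the angle of the last arc is
\[
\alpha=\arccos\frac1{r+1}\qquad\text{or}\qquad\alpha=\pi-\arccos\frac1{r-1},
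\]
according as the tangency is external or internal. The latter requires $r\ge2$.
\end{lemma}

\begin{proof}
By symmetry, let the segment lie on the real axis with heading $0$, and let the last arc turn left through $\alpha\in(0,2\pi)$. At the point of this arc with heading $\tau$, Eqs.~\eqref{EQ:center} and \eqref{EQ:last} show that the signed distance from $O$ to the tangent is
\[
\operatorname{Im}(ze^{-i\tau})=(1-s)\cos(\alpha-\tau)-1 .
\]
It vanishes at $\tau=0$, so $\cos\alpha=1/(1-s)$. If $\alpha>\pi$, it vanishes again at $\tau=2\alpha-2\pi\in(0,\alpha)$, at a point off the real axis. This contradicts Lemma~\ref{LE:reflect}, as the segment contains a hinge point other than $O$. So $\alpha\le\pi$. The external case is $s=-r$. The internal case is $s=r$, where $|\cos\alpha|\le1$ forces $r\ge2$.
\end{proof}

\begin{corollary}\label{CO:prune}
In a shortest path of type $CSC$ or $CCC$, the centers of the first and last arcs are at distance at least $1$ from $O$. In particular, the final tangency is external if $r<2$. For $CCC$, the middle center is within distance $1$ of $O$, and the other two are within distance $3$.
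\end{corollary}

\begin{proof}
For $CSC$, both circles touch a line through $O$. For $CCC$, the middle disc contains $O$, and its center is at distance $2$ from the other two.
\end{proof}

This covers the auxiliary pruning rules of \cite[Lemmas 4, 5 and 7]{Chen}, apart from the borderline value $r=2\rho$ in the first of them. The remaining rule is discussed in Section~\ref{SE:example}.

\begin{remark}
The 12 types and the alignment persist if the sense of arrival, that is $s$, is prescribed. Property~\ref{PP:basic} and Lemma~\ref{LE:hinge} hold for fixed $s$, so only Lemma~\ref{LE:inner}(2) needs another proof. Suppose that an inner arc from $A$ to $B$ has length $\beta$, and that the next arc is at least as long. Take $P$ on the path at a small distance $\varepsilon$ before $A$, and $Q$ at distance $\beta-\varepsilon$ after $B$. The headings at $P$ and $Q$ agree. Reversing the function $\theta$ in time between them rotates that piece by $\pi$ about the midpoint of $PQ$ and gives another shortest path. The images of $P$, $A$, $B$ are hinge points of it and are not collinear, a contradiction. So an inner arc is longer than the next arc, and likewise longer than the previous one. Two inner arcs thus cannot be consecutive. The other results of this paper are asserted only when both senses are allowed.
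\end{remark}

\section{Analytical solution for each type in $\mathcal{F}$}\label{SE:analytic}

Let $\sigma$ and $\sigma'$ be the turning directions of the first and last arcs of a shortest path. We regard $SC$ as $CSC$ with a first arc of length zero. Write $c_j$ for the center of the $j$-th piece when it is an arc. Then $c_1=z_0+i\sigma e^{i\theta_0}$ is known. Put $d=|c_1|$, and let $D\in\{r+1,|r-1|\}$ be the distance from $O$ to the last center. Both are positive, by Property~\ref{PP:basic} or, for $SC$, because the circles touch $\ell$.

It is enough to find the centers and the segment. Indeed, two consecutive arcs meet at the midpoint of their centers, and the heading at a junction follows from \eqref{EQ:center}. The final heading follows from \eqref{EQ:last}, with $s$ determined by $|\sigma'-s|=D$. The length of an arc is its change of heading, measured in its turning direction and reduced to $[0,2\pi)$.

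\subsection{Analytical solutions for C and CC}

Type $C$ requires $d=D$, and nothing is left to determine. For $CC$, the conditions $|c_2|=D$ and $|c_2-c_1|=2$ give
\begin{equation}\label{EQ:CC}
c_2=\frac{c_1}{d}\Big(x\pm i\sqrt{D^2-x^2}\Big),\qquad x=\frac{d^2+D^2-4}{2d}.
\end{equation}

\subsection{Analytical solutions for SC and CSC}

By Theorem~\ref{TH:types}, the segment runs from $x_1e^{i\varphi}$ to $x_3e^{i\varphi}$, where $\varphi$ is its heading and $x_1<x_3$ are real. By \eqref{EQ:center},
\begin{equation}\label{EQ:CSC-centers}
c_1=(x_1+i\sigma)e^{i\varphi},\qquad c_3=(x_3+i\sigma')e^{i\varphi}.
\end{equation}
Taking moduli gives
\begin{equation}\label{EQ:CSC}
x_1=\pm\sqrt{d^2-1},\qquad
x_3=\begin{cases}-\sqrt{D^2-1},& D=r+1,\\ \phantom{-}\sqrt{D^2-1},& D=r-1\ge1.\end{cases}
\end{equation}
The sign of $x_3$ comes from the proof of Lemma~\ref{LE:alpha}, in whose normalization $x_3=(s-1)\sin\alpha$ with $\alpha\le\pi$. The first equation in \eqref{EQ:CSC-centers} now yields $e^{i\varphi}$, and the second yields $c_3$.

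\subsection{Analytical solution for CCC}

By Theorem~\ref{TH:types}, the first and second junctions can be written as $(m-k)e^{i\varphi}$ and $(m+k)e^{i\varphi}$, with $k>0$ and $-k\le m\le k$. Both are at distance $1$ from $c_2$, and each is the midpoint of two centers. Hence, with $h=\pm\sqrt{1-k^2}$,
\begin{equation}\label{EQ:CCC-centers}
c_1=(m-2k-ih)e^{i\varphi},\quad c_2=(m+ih)e^{i\varphi},\quad c_3=(m+2k-ih)e^{i\varphi}.
\end{equation}
The conditions $|c_1|=d$ and $|c_3|=D$ read
\[
m^2+3k^2+1-4mk=d^2,\qquad m^2+3k^2+1+4mk=D^2 .
\]
By taking their sum and difference, we see that they are equivalent to
\[
(\sqrt3\,k\pm m)^2=X_\pm,\qquad X_\pm:=\frac{D^2+d^2}{2}-1\pm\frac{\sqrt3}{4}(D^2-d^2).
\]
Both numbers $\sqrt3\,k\pm m$ are positive, so
\begin{equation}\label{EQ:CCC}
k=\frac{\sqrt{X_+}+\sqrt{X_-}}{2\sqrt3},\qquad m=\frac{\sqrt{X_+}-\sqrt{X_-}}{2}.
\end{equation}
The first equation in \eqref{EQ:CCC-centers} yields $e^{i\varphi}$, and the others yield $c_2$ and $c_3$.

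For comparison, the quartic of \cite[Lemma 8]{Chen} is obtained by a half-angle substitution from
\[
\big(\operatorname{Im}\bar c_1c_3\big)^2+|c_3-c_1|^4/16-|c_3-c_1|^2=0 .
\]
In the variables of \eqref{EQ:CCC-centers}, this relation is just $16k^2(h^2+k^2-1)=0$.

To collect the formulas, let $\sigma=\pm1$ and $D\in\{r+1,|r-1|\}$ vary, with $d,D>0$. Call a path of this section a \emph{candidate} if all its square roots are real, if $d=D$ in the case $C$, and if $x_1<x_3$ in the cases $SC$ and $CSC$.

\begin{theorem}\label{TH:formulas}
The solutions of Problem~\ref{PR} are exactly the candidates of least length. There are at most 36 candidates, and their centers, junctions and endpoints are obtained from $r$, $z_0$ and $e^{i\theta_0}$ by a bounded number of arithmetic operations and square roots.
\end{theorem}

\begin{proof}
We have shown that every shortest path is a candidate. Conversely, the pieces of a candidate join with matching headings and its last center has modulus $D$, so it is feasible. As a shortest path exists, the first assertion follows. Each of the four pairs $(\sigma,D)$ gives at most one candidate $C$, two from \eqref{EQ:CC}, four from the signs of $x_1$ and $\sigma'$, and two from the sign of $h$.
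\end{proof}

\section{Numerical example}\label{SE:example}

Take $r=1/2$, $z_0=1/4-i/2$ and $\theta_0=0$, so that the vehicle has just flown past the target. Then $d^2=5/16$ for $\sigma=1$, and $d^2=37/16$ for $\sigma=-1$. Type $C$ is impossible because $d\ne D$, and $SC$ because the initial tangent misses $O$. Corollary~\ref{CO:prune} removes $LSL$, $LSR$ and $LRL$. For the other types, Section~\ref{SE:analytic} gives the following rounded values.
\begin{center}
\begin{tabular}{c|cccc}
\hline
Type & $RLR$ & $LR$ & $RL$ & $RSL$, $RSR$\\
\hline
Least length & $5.36$ & $5.57$ & $6.10$ & $6.13$\\
\hline
\end{tabular}
\end{center}
The shortest path is of type $RLR$, with $D=3/2$, $k\approx0.653$ and $m\approx-0.012$. Its arcs have lengths of about $0.172$, $4.859$ and $0.330$.

Here $d=\sqrt{37}/4>r+1$. The pruning rule of \cite[Lemma 6]{Chen}, which discards $CCC$ whenever $d\ge r+\rho$, would therefore discard the solution of this example. Neither the classification nor the formulas depend on that rule, and Corollary~\ref{CO:prune} supplies the valid test $d>3\rho$.

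\section{Conclusions}

For arbitrary radii and a free sense of arrival, the classification of shortest Dubins paths to a circle follows from two facts. The points at which a shortest path can be bent both ways are aligned with the center, and reflection in a tangent through the center preserves optimality. Together they give the 12 types without appeal to Dubins' theorem or the PMP. In coordinates along the line of alignment, every type is then solved by square roots.

\end{document}
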